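# The Debiased Spatial Whittle Likelihood in a Fixed Window

Claude

*Autonomous unpublished manuscript*

**Abstract.** On growing domains the Debiased Spatial Whittle likelihood is consistent whatever the shape of the observation window. We ask whether the shape matters when the window is fixed and the grid is refined. For Gaussian Matérn fields in any dimension, and for any missing-data pattern or taper, we prove that the estimate of the microergodic parameter is consistent if and only if one computable number, the leakage index, tends to zero. This index detects curvature. On a $d$-dimensional cube the estimate is consistent exactly when the smoothness satisfies $\nu<d/2$. On a ball, or any smoothly bounded window, it is consistent exactly when $\nu<1/2$. For the exponential covariance on a convex window, consistency is equivalent to the vanishing of the Gauss curvature almost everywhere. A fixed proportion of randomly missing data destroys consistency for every $\nu$. We also obtain exact rates, treat unknown smoothness, and show that for $\nu>d/2$ the likelihood on a cube reduces to a likelihood for the corner values alone.

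## 1. Introduction

Gridded spatial data often grow because instruments gain resolution while the region under study stays the same. Fourier methods are attractive for such data because they are fast, but they suffer from edge effects (Guyon, 1982; Dahlhaus and Künsch, 1987). The Debiased Spatial Whittle likelihood of Guillaumin et al. (2022), which extends Sykulski et al. (2019), removes the resulting bias by fitting the periodogram to its exact expectation. Its theory concerns growing domains. There a condition called significant correlation contribution (SCC) ensures consistency, and it holds alike for rectangles, discs and grids with randomly missing sites. We ask what replaces SCC under infill asymptotics, and find that these three designs then behave in three different ways.

Exact likelihood is well understood under infill. In dimensions up to three, only one combination of the Matérn variance and range can be estimated consistently (Zhang, 2004). Maximum likelihood estimates this microergodic parameter at the parametric rate (Kaufman and Shaby, 2013; Simas and Wallin, 2026), and with known smoothness its limiting variance does not depend on the design (Castruccio, 2026b). On the Fourier side, Stein (1995) showed that the raw periodogram can mislead. Later fixed-domain theory has therefore used differenced data (Lim and Stein, 2008; Wu et al., 2013) or smooth tapers (Castruccio, 2026a). For time series, the untapered local Whittle estimate is known to lose consistency beyond the unit root (Velasco, 1999; Phillips and Shimotsu, 2004), which parallels our threshold for $d=1$. The closest study of the debiased likelihood is numerical: Walbert et al. (2026) report bias that persists as a partially observed grid is refined. We know of no infill theory for this likelihood.

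Our main result is a necessary and sufficient condition for consistency which assumes nothing about the sampling pattern. Debiasing corrects the mean of the power that leaks from low to high frequencies. In a fixed window, however, that power comes from a few Gaussian modes which are never replicated. We show that the weight of the dominant mode in the estimate equals, up to constants, an explicit index of the pattern. We then relate the index to the $L^1$ norm of the Dirichlet kernel of the window. It is classical that this norm is large for curved sets and small for polytopes (Liflyand, 1995; Kolomoitsev and Lomako, 2018), and we prove the versions we need. What is new is that this distinction decides the consistency of an estimator.

Section 2 fixes notation and Section 3 introduces the leakage index. Section 4 evaluates the index for several kinds of pattern. Section 5 contains the statistical results, Section 6 applies them to planar designs, and Section 7 discusses what remains open. The longer proofs are collected in the Supplementary Material.

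## 2. Notation and assumptions

Let $X$ be a zero-mean stationary Gaussian field on $\mathbb R^d$ with covariance $\int f(\xi;\gamma)e^{i\xi\cdot u}d\xi$, where
$$f(\xi;\gamma)=m(\kappa^2+|\xi|^2)^{-\nu-d/2},\qquad \gamma=(m,\kappa)\in(0,\infty)\times K .$$
Here $K\subset(0,\infty)$ is a compact interval, possibly a single point. In terms of the variance $\sigma^2$ and range $\rho$, we have $\kappa=\sqrt{2\nu}/\rho$, and $m\propto\sigma^2\kappa^{2\nu}$ is the microergodic parameter. The true value is $\theta=(m_0,\kappa_0)$. The smoothness $\nu>0$ is known until Section 5.4.

We write $X_s=X(s/n)$ and $\mathcal J_n=\{0,\dots,n-1\}^d$, with $n\ge2$. A *modulation* is a non-zero function $g:\mathbb Z^d\to[0,1]$ that vanishes outside $\mathcal J_n$. It encodes the window, the missing sites and any taper, and it may depend on $n$ in any way. Put $G=\sum_s g_s^2$ and
$$D(\omega)=\sum_s g_se^{-i\omega\cdot s},\qquad J(\omega)=\sum_s g_sX_se^{-i\omega\cdot s}.$$
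Up to a normalisation that does not affect the estimates, the periodogram is $I=|J|^2$. Its expectation is
$$\bar I(\omega;\gamma)=\int_{\mathbb R^d}|D(\omega-\xi/n)|^2f(\xi;\gamma)\,d\xi>0 .$$

Frequencies lie in the torus $\mathbb T=[-\pi,\pi)^d$, which carries the uniform probability measure. With respect to this measure, $(X_s)$ has spectral density
$$f_n(\lambda)=(2\pi n)^d\sum_{k\in\mathbb Z^d}f\{n(\lambda+2\pi k);\gamma\}\asymp m\,n^{-2\nu}(n^{-1}+|\lambda|)^{-2\nu-d}.\tag{1}$$
We write $\langle\cdot\rangle$ for the average over the frequencies $\Omega^{(q)}=\{2\pi/(qn)\}\mathbb Z^d$ modulo $2\pi$, where $q=1$ or $2$. These are the two sets used by Guillaumin et al. (2022), and our results hold for both unless stated otherwise. Differences are written $\nabla_jx_s=x_s-x_{s-e_j}$.

The positive constants $c,C$, and those implied by $\asymp$, may depend on $d,\nu,m_0$ and $K$. They may also depend on a fixed window, taper or deletion probability when a statement specifies one. They are otherwise independent of $n$ and $g$.

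## 3. Methodology

### 3.1. Estimation procedure

The estimate $(\hat m,\hat\kappa)$ is a minimiser of
$$\ell(\gamma)=\big\langle\log\bar I(\cdot;\gamma)+I/\bar I(\cdot;\gamma)\big\rangle .$$
For fixed $\kappa$ the minimum over $m$ is attained at
$$\hat m(\kappa)=\big\langle I/\bar I(\cdot;1,\kappa)\big\rangle ,$$
so that $\hat m=\hat m(\hat\kappa)$. We write $\tilde m=\hat m(\kappa_0)$ for the estimate with known range. With $U=I/\bar I(\cdot;\theta)$ we have $\tilde m=m_0\langle U\rangle$, so $\tilde m$ is exactly unbiased for every modulation.

### 3.2. The leakage index

Let $w(\xi)=(1+|\xi|^2)^{-\nu-d/2}$. For a function $h\geq0$ on $\mathbb T$ put
$$h^*(\omega)=\int_{\mathbb R^d}h(\omega-\xi/n)w(\xi)\,d\xi .$$
The function $W=(|D|^2)^*$ is the expected periodogram at $m=\kappa=1$, and $\bar I(\cdot;1,\kappa)\asymp W$ uniformly in $\kappa\in K$. The *leakage index* of the modulation is
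$$\Lambda_n=\int_{\mathbb T}a,\qquad\text{where } a=|D|^2/W .$$
The numerator of $a$ is the periodogram of a constant field. The index therefore measures how much roughness the procedure attributes to a field that has none. By Lemma 2 below, it can be computed up to constants by FFT on $\Omega^{(2)}$, before any data are seen.

## 4. Properties of sampling patterns

### 4.1. Basic properties of $W$ and $\Lambda_n$

**Lemma 1 (Smoothing).** *For $h\geq0$ and all $\omega,\eta,\lambda$,*
$$h^*(\omega+\eta/n)\le C\,h^*(\omega)/w(\eta),\qquad h^{**}\le Ch^*,\qquad \langle h^*(\cdot-\lambda)\rangle\asymp\int_{\mathbb T}h .$$

*Proof.* The first bound follows from Peetre's inequality $w(\xi+\eta)\le Cw(\xi)/w(\eta)$. The second follows from $w*w\le Cw$, the inequality behind the algebra property of Sobolev spaces. It holds because one of $|\eta|$ and $|\xi-\eta|$ is at least $|\xi|/2$. By the first bound, $h^*$ varies by a bounded factor on each cell of the frequency grid, which gives the third. ∎

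Fix a Schwartz function $\psi$ with $\int\psi(\xi)e^{i\xi\cdot x}d\xi=1$ for $x\in[0,1]^d$. Then
$$D(\omega)=\int\psi(\xi)D(\omega-\xi/n)\,d\xi .\tag{2}$$

**Lemma 2 (Pointwise and discrete bounds).** *We have*
$$W(\omega)\ge c\max\big\{|D(\omega)|^2,\ Gn^{-2\nu},\ D(0)^2w(n\omega)\big\}.\tag{3}$$
*Moreover $\langle a(\cdot-\lambda)\rangle\le C\Lambda_n$ for every $\lambda$, and $\langle a\rangle\asymp\Lambda_n$ if $q=2$.*

*Proof.* By (2), Cauchy–Schwarz and $|\psi|\le Cw^2$,
$$|D(\omega)|^2\le C\int|D(\omega-\xi/n)|^2w(\xi)^2d\xi .$$
This gives the first bound in (3). The third then follows from $W(0)\le CW(\omega)/w(n\omega)$. For the second, restrict the integral defining $W$ to $[-\pi n,\pi n]^d$ and use Parseval's identity.

Dividing the last display by $W(\omega)$ and using Lemma 1 gives $a\le Ca^*$. Hence $\langle a(\cdot-\lambda)\rangle\le C\Lambda_n$.

Finally let $q=2$ and $\eta\in[0,\pi]^d$. A smooth $2$-periodic extension gives $e^{i\eta\cdot x}=\sum_kc_ke^{i\pi k\cdot x}$ on $[0,1]^d$, with $|c_k|\le Cw(k)^2$. The same argument yields $a(\omega-\eta/n)\le C\sum_kw(k)a(\omega-\pi k/n)$. Averaging over $\omega\in\Omega^{(2)}$ and $\eta$ gives $\Lambda_n\le C\langle a\rangle$. ∎

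**Lemma 3 (Bounds on the index).** *For every $F\subset\mathbb T$ of positive measure,*
$$\Big(\int_F|D|\Big)^2\Big/\int_FW\ \le\ \Lambda_n\ \le\ C\int_{\mathbb T}\min\big(1,\,n^{2\nu}|D|^2/G\big).$$

*Proof.* Use Cauchy–Schwarz on the left and (3) on the right. ∎

In particular $\Lambda_n\le C$ for every modulation.

### 4.2. Definitions

**Definition 1 (Negligible leakage).** A sequence of modulations has *negligible leakage* at smoothness $\nu$ if $\Lambda_n\to0$.

**Definition 2 (Windows).** A *window* is a set $A\subset[0,1)^d$ with non-empty interior whose modulation $g_s=1_A(s/n)$ satisfies $\sum_{j,s}|\nabla_jg_s|=O(n^{d-1})$.

- It is *polyhedral* if it is a Boolean combination of finitely many half-spaces. The *full grid* corresponds to $A=[0,1)^d$.
- For $d\ge2$, let $N_r$ be the set of unit vectors $v$ for which there is a point $x$ such that the open ball $B(x-rv,r)$ lies in $A$ and the open ball $B(x+rv,r)$ misses $A$. The window is *curved* if $N_r$ has positive spherical measure for some $r>0$.

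Convex sets, polyhedral sets and Lipschitz domains satisfy the counting condition. A window is curved as soon as it is bounded, near some point, by a $C^2$ surface with non-zero Gauss curvature. Thus all $C^2$ domains are curved, and so is a square with a small round hole. For every window $G=D(0)\asymp n^d$, and Parseval's identity gives
$$\int_{\mathbb T}|\omega|^2|D|^2\le Cn^{d-1}.\tag{4}$$

### 4.3. General sampling cases

The bounds below hold for all sufficiently large $n$.

#### 4.3.1. Untapered windows

**Lemma 4 (Curved windows).** *For a curved window, $\Lambda_n\asymp\min(1,n^{2\nu-1})$.*

The boundary of a convex set has a Gauss curvature at almost every point, by Alexandrov's theorem.

**Lemma 5 (Convex windows).** *Let $d\ge2$. A convex window is curved if and only if its Gauss curvature is positive on a set of positive surface area. If it is not curved, it has negligible leakage at $\nu=1/2$.*

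**Lemma 6 (Polyhedral windows).** *For a polyhedral window, $\Lambda_n\le Cn^{\nu-d/2}(\log n)^C$. If $\nu\ge d/2$, then $\Lambda_n\ge c(\log n)^{-C}$.*

**Lemma 7 (Full grids).** *For the full grid, $\Lambda_n\ge c$ if $\nu\ge d/2$. If $d=2$ and $1/2\le\nu<1$, then $\Lambda_n\ge cn^{\nu-1}$.*

The two thresholds have a simple origin. At a typical frequency, the small-scale variation of the field contributes power of order $n^{d-2\nu}$. The leaked power $|D|^2$ has order $n^{d-1}$ for a curved boundary, whose normals scatter it over the whole torus. Flat faces concentrate it on a vanishing fraction of the frequencies, and leave at most a power of $\log n$ elsewhere.

#### 4.3.2. Tapers and randomly missing data

**Lemma 8 (Smooth tapers).** *Let $g_s=h(s/n)$, where $h\in C^k(\mathbb R^d)$ is non-zero, takes values in $[0,1]$ and vanishes outside $[0,1]^d$. If $k>\nu$, then $\Lambda_n\to0$. If $k\ge\nu+d/2$, then $\Lambda_n\le Cn^{-d}$.*

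*Proof.* We have $G\asymp D(0)\asymp n^d$ and $\int|\omega|^{2k}|D|^2\le C\sum_{j,s}(\nabla_j^kg_s)^2\le Cn^{d-2k}$. If $k>\nu$, then $n^{2\nu-d}|D|^2\to0$ in measure and Lemma 3 applies. If $k\ge\nu+d/2$, the third bound in (3) gives $\Lambda_n\le Cn^{-2d}\int(1+|n\omega|^{2k})|D|^2\le Cn^{-d}$. ∎

In the next lemma, sites are deleted independently of each other and of the field. We set $\Lambda_n=0$ if no site remains.

**Lemma 9 (Random deletion).**

*(a) Start from any modulation and delete each site with fixed probability $p\in(0,1)$. Then $\mathrm E\Lambda_n\ge c$, for every $\nu>0$.*

*(b) Start from the full grid, let $\nu<d/2$, and delete each site with probability $p_n\le1/2$. Then $\mathrm E\Lambda_n\to0$ if and only if $p_nn^{2\nu}\to0$.*

## 5. Theory

Our main result identifies negligible leakage as the infill counterpart of SCC.

**Theorem 1 (Consistency).** *For any sequence of modulations, $\hat m\to m_0$ in probability if and only if $\Lambda_n\to0$. Moreover,*
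$$\mathrm E\sup_{\kappa\in K}|\hat m(\kappa)-m_0|\le C\Lambda_n^{\min(1/2,\,2/d)} .$$

When consistency fails, the cause is not a lack of information in the data. With known range, the exact maximum likelihood estimate from any $N$ distinct sites is distributed as $m_0\chi^2_N/N$.

### 5.1. Distributional properties of the estimate

Theorem 1 rests on the following finite-sample statement.

**Proposition 1 (Weight of the dominant mode).** *For every modulation, $\tilde m/m_0=\sum_j\lambda_jZ_j^2$, where the $Z_j$ are independent standard normal variables, $\lambda_1\ge\lambda_2\ge\dots\ge0$, $\sum_j\lambda_j=1$, and*
$$\lambda_1\asymp\Lambda_n .$$
*Consequently $c\Lambda_n^2\le\operatorname{var}\tilde m\le C\Lambda_n$, and $\mathrm P(|\tilde m-m_0|\le\epsilon\Lambda_n)\le C\sqrt\epsilon$ for all $\epsilon>0$.*

### 5.2. Dependence on the window

**Theorem 2 (Critical smoothness).** *Let $d\geq2$.*

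*(a) On a curved window, $\hat m$ is consistent if and only if $\nu<1/2$.*

*(b) On every polyhedral window, $\hat m$ is consistent if $\nu<d/2$. On the full grid this condition is also necessary.*

*(c) For the exponential covariance ($\nu=1/2$) on a convex window, $\hat m$ is consistent if and only if the Gauss curvature of the boundary vanishes almost everywhere.*

*(d) If sites are deleted independently with a fixed probability $p\in(0,1)$, then $\hat m$ is inconsistent for every $\nu$, whatever window and taper were chosen beforehand. In the setting of Lemma 9(b), it is consistent if and only if $p_nn^{2\nu}\to0$.*

*Proof.* Parts (a)–(c) combine Theorem 1 with Lemmata 4–7. For (d), condition on the pattern. The bound in Theorem 1 gives consistency when $\mathrm E\Lambda_n\to0$. Otherwise, since $\Lambda_n\le C$, we have $\mathrm P(\Lambda_n\ge c)\ge c$ along a subsequence. Proposition 1 gives $\hat m\ge c\tilde m\ge c\Lambda_nZ_1^2$, so $\mathrm P(\hat m>2m_0)$ does not tend to zero. Now apply Lemma 9. ∎

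Parts (b) and (d) also hold for $d=1$, with the same proof.

### 5.3. Convergence rates and limiting behaviour

Convergence can be slow even below the threshold. Recall that exact likelihood has standard deviation of order $n^{-d/2}$.

**Theorem 3 (Exact rates).**

*(a) On a curved window, the standard deviation of $\tilde m$ has exact order $\min(1,n^{2\nu-1})$.*

*(b) On the full planar grid with $1/2\le\nu<1$, it has exact order $n^{\nu-1}$.*

Above the threshold we can identify the limit on the full grid. Let $Y=\{X(v)\}_{v\in\{0,1\}^d}$ be the vector of corner values, with covariance matrix $\Sigma_\gamma$. Let $\Delta=\sum_v(-1)^{v_1+\dots+v_d}X(v)$, and define
$$\ell_\infty(\gamma)=\begin{cases}\log\operatorname{var}_\gamma\Delta+\Delta^2/\operatorname{var}_\gamma\Delta,&q=1,\\[2pt]2^{-d}\big(\log\det\Sigma_\gamma+Y^T\Sigma_\gamma^{-1}Y\big),&q=2.\end{cases}$$

**Theorem 4 (Reduction to the corners).** *On the full grid with $\nu>d/2$,*
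$$\ell(\gamma)-\ell(\theta)\to\ell_\infty(\gamma)-\ell_\infty(\theta)$$
*in probability, uniformly on compact sets. The ratio $\tilde m/m_0$ converges in probability to a variable with law $\chi_1^2$ if $q=1$, and with law $2^{-d}\chi^2_{2^d}$ if $q=2$.*

For $q=2$, the procedure thus becomes exact maximum likelihood applied to $2^d$ observations.

### 5.4. Unknown smoothness

Now minimise $\ell$ also over $\nu\in[\nu_-,\nu_+]\subset(0,\infty)$, an interval containing the true value $\nu_0$.

**Theorem 5 (Joint estimation).**

*(a) On a polyhedral window with $\nu_+<d/2$, we have $|\hat m-m_0|+|\hat\nu-\nu_0|=O_P(n^{-\alpha})$ for some $\alpha>0$.*

*(b) If a sequence of modulations does not have negligible leakage at some smoothness $\nu_1<\nu_0$, then $(\hat m,\hat\nu)$ is inconsistent. This covers curved windows when $\nu_0>1/2$, and the full grid when $\nu_0>d/2$.*

## 6. Application to planar designs

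Guillaumin et al. (2022) simulate fields with $\nu=1/2$ and $\nu=3/2$ on a square, and with $\nu=1/2$ on a disc. The table shows what our results give when such designs are refined. The last two columns give the exact order of the standard deviation of $\tilde m$, with $N=n^2$.

| Design | Consistent for | $\nu=1/2$ | $\nu=3/2$ |
|---|---|---|---|
| Square | $\nu<1$ | $N^{-1/4}$ | $1$ |
| Disc, or square with a round hole | $\nu<1/2$ | $1$ | $1$ |
| Fixed proportion missing at random | no $\nu$ | $1$ | $1$ |
| $C^\infty$ taper supported in the window | all $\nu$ | $N^{-1/2}$ | $N^{-1/2}$ |

In the last row, the upper bound comes from Lemma 8. The lower bound holds because at most $N$ of the weights $\lambda_j$ are non-zero.

These results do not conflict with the simulations of that paper, which hold the range fixed in pixels. They concern the regime in which the range stays comparable to the window. The distinction affects realistic values of the smoothness: the debiased estimates reported there for the topography of Venus lie between $0.5$ and $0.7$. For such values, $\hat m$ is consistent on a rectangle and inconsistent on a disc. It becomes consistent again if the disc is trimmed to an inscribed polygon, although this discards data.

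## 7. Discussion

In a fixed window, unbiased estimating equations are not enough. Consistency depends on whether leakage reaches a non-vanishing fraction of the frequencies, and the leakage index measures exactly this. Tapering, which is optional for the debiased likelihood on growing domains, now serves to control variance. Lemma 8 shows that a taper which is smoother than the field, and is supported in the observed window, is sufficient. Lemma 9 shows that no taper fixed in advance protects against scattered missing sites.

Three questions remain. First, for general polyhedral windows and $\nu\ge d/2$, Lemma 6 and Proposition 1 exclude every polynomial rate for $\tilde m$. We have proved outright inconsistency in that range only for the full grid. Secondly, the exact rates of Theorem 3 assume a known range. Thirdly, we have assumed Gaussian data without measurement error. A nugget would add a floor to the expected periodogram and would require a different index.

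## Supplementary Material: proofs of lemmata, propositions and theorems

### Proof of Lemma 4

*Upper bound.* Since $2\nu+d\ge2$, the third bound in (3) gives
$$1/W(\omega)\le C\big(n^{-2d}+n^{2\nu-d}|\omega|^2\big).\tag{5}$$
By (4), $\Lambda_n\le Cn^{2\nu-1}$. Also $\Lambda_n\le C$.

*Lower bound.* Let $F=\{|\omega_d|\ge1/4\}$. By (4), $\int_F|D(\omega-\xi/n)|^2d\omega\le Cn^{d-1}$ when $|\xi|\le n/8$. For all $\xi$ this integral is at most $n^d$. Hence $\int_FW\le C(n^{d-1}+n^{d-2\nu})$, and by Lemma 3 it suffices to prove
$$\int_F|D|\ge cn^{(d-1)/2}.\tag{6}$$
For the integral over all of $\mathbb T$, bounds of this order are known for smooth boundaries and for planar convex sets (Liflyand, 1995, Theorems 1.3 and 1.4). We need the bound away from the origin.

Write $s=(s',s_d)$ and $\omega=(\omega',t)$. After reflecting the last coordinate if necessary, there is a bounded set $P\subset\mathbb R^{d-1}$ of positive measure such that the direction of $(p,-1)$ lies in $N_r$ for all $p\in P$. Let $(y_p,z_p)$ be $n$ times the corresponding point $x$. The tangent plane there has height $\tau_p(s')=z_p+p\cdot(s'-y_p)$.

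A site with $h=s_d-\tau_p(s')$ lies in one of the two dilated balls if its squared distance from $(y_p,z_p)$ is less than $2nr|h|/|(p,-1)|$. That squared distance is at most $C(|s'-y_p|^2+h^2)$. So there is $\epsilon>0$, independent of $p$ and $n$, such that whenever $|s'-y_p|\le\epsilon\sqrt n$,
$$g_s=1\ \text{ if }\ 1/3\le h\le\epsilon n,\qquad g_s=0\ \text{ if }\ -\epsilon n\le h\le-1/3 .$$
In such a column, and in the range $|h|\le\epsilon n-1$, the difference $\nabla_dg$ vanishes except for a single value $1$. This value occurs at a site with $|h|\le4/3$.

Let $\chi$ be a smooth probability density supported in $[1/4,1/2]$, and put $\hat\chi(h)=\int\chi(t)e^{-ith}dt$. Then $\hat\chi$ decays rapidly, and $\operatorname{Re}\hat\chi(h)\ge\cos(2/3)>3/4$ for $|h|\le4/3$. The column sums
$$\Gamma_p(s')=\sum_{s_d}\nabla_dg_s\,\hat\chi\{s_d-\tau_p(s')\}$$
are therefore uniformly bounded. For large $n$ they satisfy $\operatorname{Re}\Gamma_p(s')\ge1/2$ when $|s'-y_p|\le\epsilon\sqrt n$.

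Choose a smooth $\varphi$ supported in the unit ball of $\mathbb R^{d-1}$, with $\hat\varphi\ge0$ and $\int\hat\varphi=1$. Let $\delta=M/\sqrt n$. Termwise integration gives
$$\iint\chi(t)\,\varphi\Big(\frac{\omega'+tp}{\delta}\Big)e^{i(\omega'\cdot y_p+tz_p)}(1-e^{-it})D(\omega',t)\,d\omega'dt=\sum_{s'}\delta^{d-1}\hat\varphi\{\delta(s'-y_p)\}\,\Gamma_p(s').$$
For $\delta<1$ the weights on the right sum to one, by Poisson summation. Their total over $|s'-y_p|>\epsilon\sqrt n$ is at most $C/(\epsilon M)$. Fix $M$ so large that the real part of the right side is at least $1/4$. It follows that $|D|$ has integral at least $c$ over the tube
$$T_p=\{1/4\le t\le1/2,\ |\omega'+tp|\le\delta\}.$$

A maximal $9\delta$-separated subset of $P$ has at least $c\delta^{1-d}$ points, and the corresponding tubes are disjoint. They lie in a fixed bounded subset of $\mathbb R^d$, which covers each point of the torus a bounded number of times. Summing over the tubes proves (6). ∎

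### Proof of Lemma 5

Let $S$ be the surface area measure of $A$, that is, the image of surface area under the outer normal map (Schneider, 2014). Let $\mathcal K$ be the Gauss curvature, and let $\varrho$ be the density of the absolutely continuous part of $S$. For every convex body,
$$\int_{\partial A}\mathcal K^{1/(d+1)}=\int_{\mathbb S^{d-1}}\varrho^{\,d/(d+1)}$$
(Hug, 1996). Hence $\mathcal K=0$ almost everywhere if and only if $S$ is singular.

By Alexandrov's theorem, almost every boundary point has an inner tangent ball. Convexity supplies the outer one. Thus $S$ is carried by $\bigcup_kN_{1/k}$, and $A$ is curved if $S$ is not singular.

It remains to show that if $S$ is singular, then $\Lambda_n\to0$ at $\nu=1/2$. By Lemma 4, this also shows that $A$ is then not curved.

We use a lattice form of the formula for the slope of the covariogram (Matheron, 1975). Fix $u\in\mathbb Z^d\setminus\{0\}$. By convexity, $\sum_s(g_s-g_{s+u})^2$ is twice the number of cosets of $\mathbb Zu$ in $\mathbb Z^d$ that meet $nA$. These cosets project to a lattice in $u^\perp$ whose density, counted with multiplicity, is $|u|$. Over compact subsets of the interior of the projection $A|u^\perp$, the chords of $A$ have length bounded below. For large $n$, all cosets over the dilate of such a subset therefore meet $nA$. Together with Cauchy's projection formula, this gives
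$$n^{1-d}\int_{\mathbb T}|1-e^{iu\cdot\omega}|^2|D|^2\ \to\ 2|u|\operatorname{vol}_{d-1}(A|u^\perp)=\int|u\cdot v|\,S(dv).$$

Let $\mu$ be the image of $S(dv)\,dt/(2\pi t^2)$, $t\in\mathbb R$, under the map $(v,t)\mapsto tv$ modulo $2\pi$. Since $\int|1-e^{itx}|^2t^{-2}dt=2\pi|x|$, the limit above equals $\int|1-e^{iu\cdot\omega}|^2d\mu$.

Put $\zeta(\omega)=\sum_j|1-e^{i\omega_j}|^2$. Each function $\zeta(\omega)\cos(k\cdot\omega)$ is an even trigonometric polynomial vanishing at zero. It is therefore a linear combination of the functions $|1-e^{iu\cdot\omega}|^2$. So the Fourier coefficients of the even measures $n^{1-d}\zeta|D|^2d\omega$ converge to those of the finite even measure $\zeta\mu$, and the measures converge weakly.

If $S$ is singular, then $\mu$ is carried by the image of a cone of measure zero. Hence there are compact sets $F\not\ni0$, of measure arbitrarily close to one, with $\mu(F)=0$. By the portmanteau theorem, $n^{1-d}\int_F|D|^2\to0$. Thus $n^{1-d}|D|^2\to0$ in measure, and Lemma 3 applies. ∎

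### Proof of Lemma 6

We first show that $L_n=\int_{\mathbb T}|D|\le C(\log n)^C$. For the full grid this is the classical bound for Dirichlet kernels. The indicator of $A$ is a polynomial in indicators of half-spaces. It is thus enough to show that multiplying a sequence on $\mathcal J_n$ by one such indicator multiplies the $L^1$ norm of its transform by at most $C\log n$.

We use integer weights, as in threshold logic (Muroga, 1971). Require $u\cdot s+u_0\ge1$ at the sites of $\mathcal J_n$ in the half-space, and $u\cdot s+u_0\le-1$ at the other sites. This linear system in $(u,u_0)$ is feasible and has full rank, so its solution set has a vertex. Apply Cramer's rule at that vertex and clear the denominator. This gives an integer solution with $|u\cdot s+u_0|\le M$ on $\mathcal J_n$, where $M\le Cn^{d+1}$. On $\mathcal J_n$ the indicator then equals
$$\frac1{2\pi}\int_{-\pi}^{\pi}e^{it(u\cdot s+u_0)}\sum_{k=1}^Me^{-itk}\,dt .$$
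Multiplication by it replaces the transform by a mixture of its translates, of total weight $O(\log M)$. This proves the bound on $L_n$.

Lemma 3 and the inequality $\min(1,x^2)\le|x|$ now give $\Lambda_n\le Cn^{\nu-d/2}L_n$.

For $R\geq1$, let $W^R$ be the part of the integral defining $W$ over $|\xi|\le R$. By (2), $|D|\le C|D|^*$. Cutting the integral into unit cubes and using Lemma 1, we obtain
$$\sqrt{W^R(\omega)}\le C\sum_{k\in\mathbb Z^d,\,|k|\le CR}\sqrt{w(k)}\;|D|^*(\omega-k/n).$$
Therefore
$$\big\langle\sqrt{W^R}\big\rangle+\int_{\mathbb T}\sqrt{W^R}\le CL_n\sum_{|k|\le CR}(1+|k|)^{-\nu-d/2}.\tag{7}$$
Parseval's identity on each period cube gives $W-W^n\le Cn^{d-2\nu}$. So if $\nu\ge d/2$, then $\int\sqrt W\le C(\log n)^C$.

A non-zero polynomial with integer coefficients satisfies $\int_{\mathbb T}\log|D|\ge0$ (Mahler, 1962). Two applications of Jensen's inequality give
$$\log\Lambda_n\ge\int\log|D|^2-\int\log W\ge-2\log\int\sqrt W ,$$
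which is the lower bound. ∎

### Proof of Lemma 7

Here $|D(\omega)|^2=\prod_j\Phi(\omega_j)$, with $\Phi(t)=\sin^2(nt/2)/\sin^2(t/2)$. For $S\subset\{1,\dots,d\}$, let $W_S(\omega)$ be the part of the integral defining $W(\omega)$ over those $\xi$ for which $|\xi_j|>n|\omega_j|/2$ exactly when $j\in S$.

For $j\notin S$ we have $\Phi(\omega_j-\xi_j/n)\le C\omega_j^{-2}$. If $S\ne\emptyset$, integrating $w$ over these coordinates leaves at most $C|\xi_S|^{-2\nu-|S|}$, where $\xi_S=(\xi_j)_{j\in S}$. Each remaining factor $\Phi(\omega_j-\xi_j/n)$ has integral $2\pi n^2$ over a period in $\xi_j$. Summing over period cubes gives
$$W_\emptyset\le C\prod_j\omega_j^{-2},\qquad W_S\le Cn^{2|S|}\Big(n\max_{j\in S}|\omega_j|\Big)^{-2\nu-|S|}\prod_{j\notin S}\omega_j^{-2}\quad(S\neq\emptyset).$$
In particular, on $F_\delta=\{\min_j|\omega_j|\ge\delta\}$,
$$W_\emptyset\le C_\delta,\qquad W-W_\emptyset\le C_\delta\,n^{d-2\nu}.\tag{8}$$
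If $\nu\ge d/2$, it follows that $\Lambda_n\ge c\int_{F_1}\prod_j\sin^2(n\omega_j/2)\ge c$.

Now let $d=2$ and $1/2\le\nu<1$. Consider the region $|\omega_1|\ge1$, $1/n\le|\omega_2|\le n^{\nu-1}$. There
$$W\le C\omega_2^{-2}\big\{1+n^{1-2\nu}+(n|\omega_2|)^{1-2\nu}+n^{2-2\nu}\omega_2^2\big\}\le C\omega_2^{-2}.$$
Hence $a\ge c\sin^2(n\omega_1/2)\sin^2(n\omega_2/2)$ on this region, and integration gives $\Lambda_n\ge cn^{\nu-1}$. ∎

### Proof of Lemma 9

Let $g^0$ be the initial modulation, with associated functions $D_0$ and $W_0$. At each frequency, $V=D-\mathrm ED$ is a sum of independent centred terms, with
$$\mathrm E|V|^2=v:=p(1-p)\sum_s(g^0_s)^2,\qquad\mathrm E|V|^4\le3v^2+p(1-p)\sum_s(g^0_s)^4 .$$
If $p$ is fixed, or if $v\ge1$, the fourth moment is at most $Cv^2$. Hölder's inequality then gives $2\mathrm E|D|\ge\mathrm E|V|\ge c\sqrt v$. Also $\mathrm EW\le W_0+Cv$. By Cauchy–Schwarz,
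$$\mathrm E\Lambda_n\ge\frac{(\mathrm E\int_F|D|)^2}{\mathrm E\int_FW}\ge\frac{c\,|F|^2v}{\int_FW_0+Cv}.$$
For (a), take $F=\mathbb T$ and note that $\int W_0\le C\sum_s(g^0_s)^2\le Cv$.

For (b), suppose that $p_nn^{2\nu}\ge c$ along a subsequence. Then $v\ge cn^{d-2\nu}\to\infty$, and (8) gives $W_0\le Cv$ on $F_1$. So $\mathrm E\Lambda_n\ge c$ along this subsequence.

Conversely, suppose that $p_nn^{2\nu}\to0$. Then $\mathrm E\int|D-D_0|^2=p_nn^d=o(n^{d-2\nu})$ and $G/n^d\to1$ in probability. Since $n^{2\nu-d}|D_0|^2\to0$ almost everywhere, Lemma 3 gives $\mathrm E\Lambda_n\to0$. ∎

### Proof of Proposition 1

For complex vectors $x=(x_s)$ let
$$Q(x)=\Big\langle\Big|\sum_sg_sx_se^{-i\omega\cdot s}\Big|^2\Big/\bar I(\omega;\theta)\Big\rangle .$$
The matrix $M$ of this form is real, because $\bar I$ is even and the frequency set is symmetric. We have $\tilde m/m_0=Q(X)$, which has mean one. The stated representation therefore holds, with $\lambda_j$ the eigenvalues of $M^{1/2}\Sigma M^{1/2}$ and $\Sigma$ the covariance matrix of $(X_s)_{s\in\mathcal J_n}$.

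Write $f=f(\cdot;\theta)$. Define $B$ on $L^2(\mathbb R^d)$ by $(Bh)_s=\int e^{i\xi\cdot s/n}\sqrt{f(\xi)}\,h(\xi)\,d\xi$. Then $\Sigma$ is the product of $B$ and its adjoint, so
$$\lambda_1=\|M^{1/2}B\|^2=\sup_{\|h\|_2=1}Q(Bh).$$

*Upper bound.* Write $|D|=\sqrt a\sqrt W$. Cauchy–Schwarz and the inequality $W^*\le CW$ from Lemma 1 give
$$\begin{aligned}\Big|\int D(\omega-\xi/n)\sqrt f\,h\,d\xi\Big|^2&\le\int W(\omega-\xi/n)f\,d\xi\int a(\omega-\xi/n)|h|^2d\xi\\&\le CW(\omega)\int a(\omega-\xi/n)|h|^2d\xi .\end{aligned}$$
Divide by $\bar I(\omega;\theta)\asymp W(\omega)$ and average over $\omega$. Lemma 2 yields $Q(Bh)\le C\Lambda_n\|h\|_2^2$.

*Lower bound.* For $\eta\in[0,2\pi/q]^d$ put $h_\eta=\psi(\cdot-\eta)/\sqrt f$. Then $\|h_\eta\|_2\le C$ and $(Bh_\eta)_s=e^{i\eta\cdot s/n}$. By Lemma 1,
$$C\lambda_1\ge\big\langle|D(\cdot-\eta/n)|^2/W\big\rangle\ge c\big\langle a(\cdot-\eta/n)\big\rangle .$$
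The shifted grids cover the torus uniformly as $\eta$ varies. Averaging over $\eta$ gives $\lambda_1\ge c\Lambda_n$.

The variance bounds follow from $\lambda_1^2\le\sum_j\lambda_j^2\le\lambda_1$. For the last claim, condition on $Z_2,Z_3,\dots$. The event then confines $Z_1^2$ to an interval of length $C\epsilon$, which has probability at most $C\sqrt\epsilon$. ∎

### Proof of Theorem 1

Since $\bar I(\cdot;1,\kappa)\asymp W$ on $K$, we have $\hat m\ge c\tilde m\ge c\Lambda_nZ_1^2$. If $\Lambda_n$ does not tend to zero, neither does $\mathrm P(\hat m>2m_0)$. This proves necessity.

For the upper bound, the mean value theorem gives
$$|f(\xi;1,\kappa)-f(\xi;1,\kappa_0)|\le Cw(\xi)/(1+|\xi|^2).$$
Since $\mathrm EU=1$, it follows that
$$\mathrm E\sup_\kappa|\hat m(\kappa)-\tilde m|\le C\int\frac{\pi_n(\xi)}{1+|\xi|^2}\,d\xi,\qquad\pi_n(\xi)=w(\xi)\big\langle|D(\cdot-\xi/n)|^2/W\big\rangle .$$
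The function $\pi_n$ is a probability density. By Lemmata 1 and 2, $\pi_n(\xi)\le C\langle a(\cdot-\xi/n)\rangle\le C\Lambda_n$.

For $d\le3$, Cauchy–Schwarz bounds the integral by $C\|\pi_n\|_2\le C\Lambda_n^{1/2}$. For $d\ge4$, splitting at $|\xi|=R$ gives the bound $C\Lambda_nR^{d-2}+R^{-2}$, and we take $R=\Lambda_n^{-1/d}$. Finally $\mathrm E|\tilde m-m_0|\le C\Lambda_n^{1/2}$, by Proposition 1. ∎

### Proof of Theorem 3

The lower bounds follow from Proposition 1 and Lemmata 4 and 7.

For the upper bounds we use two facts about a non-negative quadratic form $Q=\sum_j\lambda_jZ_j^2$ in a centred Gaussian vector. Its eigenvalues, and hence its variance, can only increase when the form increases. Also $\operatorname{var}Q\le2\lambda_1\mathrm EQ\le2(\mathrm EQ)^2$.

We also use a discrete Parseval inequality. For a sequence supported in $\{0,\dots,n\}^d$, the grid average of the squared modulus of its transform is at most $2^d$ times its sum of squares.

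(a) Only $\nu<1/2$ needs proof. We have $\nabla_j(gX)_s=g_s\nabla_jX_s+X_{s-e_j}\nabla_jg_s$. So (5) gives $\tilde m\le C(Q_1+Q_2)$, where
$$Q_1=n^{-2d}\sum_{s\in\mathcal J_n}X_s^2+n^{2\nu-d}\sum_{j,s}(\nabla_jg_s)^2X_{s-e_j}^2,\qquad Q_2=n^{2\nu-d}\sum_j\sum_{s\in\mathcal J_n}(\nabla_jX_s)^2 .$$
Here $\mathrm EQ_1\le Cn^{2\nu-1}$. By Isserlis' theorem, Parseval's identity and (1),
$$\operatorname{var}Q_2\le Cn^{4\nu-d}\int_{\mathbb T}(|\lambda|^2f_n)^2\le Cn^{-d}\int_{\mathbb T}(n^{-1}+|\lambda|)^{4-4\nu-2d}\le Cn^{4\nu-2}\int_{\mathbb T}|\lambda|^{2-d}.$$
The last integral is finite, so $\operatorname{var}\tilde m\le Cn^{4\nu-2}$.

(b) Let $b(\omega)=\prod_j(1-e^{-i\omega_j})$. Then $bJ$ is the transform of $\nabla_1\nabla_2(gX)$. Write $bJ=J_1+J_2$, where $J_1$ is the transform of $\nabla_1\nabla_2X$ on $\{1,\dots,n-1\}^2$. The remainder $J_2$ consists of four corner values and four transforms of first differences along the edges.

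Along a line, $X$ is a one-dimensional Matérn process with smoothness $\nu\ge1/2$. By (1), its first differences have spectral density at most $Cn^{-2\nu}(n^{-1}+|t|)^{1-2\nu}\le C/n$. Hence $\mathrm E|J_2|^2\le C$.

Put $\eta=n^{\nu-1}$ and $r(\omega)=\min(|\omega_1|,|\omega_2|)$. Where $r>\eta$, the third bound in (3) gives $W\ge c\eta^{-2}|\omega|^{-2}$, and so $|b|^2W\ge cr^2/\eta^2\geq c$. We have $\tilde m\le C(Q_0+Q_1+Q_2)$, where now
$$Q_0=\langle U1_{r\le\eta}\rangle,\qquad Q_i=\big\langle1_{r>\eta}|J_i|^2/(|b|^2W)\big\rangle\quad(i=1,2).$$
First, $\mathrm EQ_0\le C\eta$ and $\mathrm EQ_2\le C\eta^2\langle1_{r>\eta}r^{-2}\rangle\le C\eta$. Next, $Q_1\le C\tilde m+2Q_2$, so $\mathrm EQ_1\le C$.

Finally $Q_1\le C\sum_{s\in\mathcal J_n}(\nabla_1\nabla_2X_s)^2$. The mixed differences have spectral density $|b|^2f_n\le Cn^{-2\nu}$, because $\nu<1$. The largest eigenvalue of $Q_1$ is thus at most $Cn^{-2\nu}$, and $\operatorname{var}Q_1\le Cn^{-2\nu}\le C\eta^2$. Therefore $\operatorname{var}\tilde m\le C\eta^2$. ∎

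### Proof of Theorem 4

For $\omega\in\Omega^{(q)}$ put $\varepsilon_j=e^{-in\omega_j}\in\{-1,1\}$, and let $k_\varepsilon(\xi)=\prod_j(1-\varepsilon_je^{i\xi_j})$. With $b$ as in the previous proof,
$$b(\omega)D(\omega-\xi/n)=k_\varepsilon(\xi)\,\frac{b(\omega)}{b(\omega-\xi/n)} .$$
Fix $\delta>0$ and let $\omega\in F_\delta$. On the region defining $W_\emptyset$, the last ratio is bounded, and it tends to one for each $\xi$, uniformly in $\omega$. On the complementary region, the squared $L^2(w)$ norm of the left side is $O(n^{d-2\nu})$ by (8), and that of $k_\varepsilon$ also tends to zero. So the left side differs from $k_\varepsilon$ by $o(1)$ in $L^2(w)$, uniformly on $F_\delta$.

In the spectral representation of $X$, the function $k_\varepsilon$ corresponds to
$$Y_\varepsilon=\sum_{v\in\{0,1\}^d}\prod_j(-\varepsilon_j)^{v_j}X(v).$$
Hence, uniformly for $\omega\in F_\delta$ and for $\gamma$ in a compact set,
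$$\mathrm E|bJ-Y_\varepsilon|^2\to0,\qquad|b|^2\bar I(\omega;\gamma)-\operatorname{var}_\gamma Y_\varepsilon\to0 .$$
The variances $\operatorname{var}_\gamma Y_\varepsilon$ are bounded away from zero. The other frequencies contribute at most $C\langle(1+U)1_{F_\delta^c}\rangle$ to $|\ell(\gamma)-\ell(\theta)|$ and to $\tilde m$. This bound has mean $O(\delta+1/n)$.

If $q=1$, then $\varepsilon=(1,\dots,1)$ and $Y_\varepsilon=\Delta$. If $q=2$, each sign vector occurs with asymptotic proportion $2^{-d}$. The covariance of $X(v)$ and $X(v')$ depends only on $v+v'$ modulo $2$. The variables $2^{-d/2}Y_\varepsilon$ are therefore the coordinates of $Y$ in an orthonormal basis that diagonalises every $\Sigma_\gamma$. Letting $n\to\infty$ and then $\delta\to0$ proves both claims. ∎

### Proof of Theorem 5

Here $\gamma$ and $\theta$ include the smoothness, and constants are uniform over $[\nu_-,\nu_+]$. A subscript on $W$ indicates the smoothness used to define it.

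(b) On the event $\hat\nu\ge\nu_1$ we have $\hat m\ge c\langle I/W_{\nu_1}\rangle$. The lower bound in the proof of Proposition 1 uses the true density only through $\|h_\eta\|_2\le C$, so it applies to this form. Thus $\langle I/W_{\nu_1}\rangle\ge c\Lambda_nZ^2$, where $Z$ is standard normal and the index is computed at $\nu_1$. Consequently $\mathrm P(\hat\nu<\nu_1\text{ or }\hat m>2m_0)$ does not tend to zero.

(a) *Step 1: the expected periodogram.* Let $H_\nu(\omega)=(2\pi)^d\sum_k|\omega+2\pi k|^{-2\nu-d}$, which is bounded below by a positive constant. We claim that there are $\alpha>0$ and a set $\mathcal B$ of frequencies, with $\langle1_{\mathcal B}\rangle=O(n^{-\alpha})$, outside which
$$\bar I(\omega;\gamma)=mGn^{-2\nu}H_\nu(\omega)\{1+O(n^{-\alpha})\}\quad\text{uniformly in }\gamma.\tag{9}$$

Put $\eta=n^{-\epsilon}$ and let $|\omega|\ge2\eta$. Split the integral $\bar I(\omega;\gamma)=\int_{\mathbb T}|D(\omega-\lambda)|^2f_n(\lambda)$ at $|\lambda|=\eta$.

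For $|\lambda|>\eta$ we have $f_n=mn^{-2\nu}H_\nu\{1+O((n\eta)^{-2})\}$. Moreover, with distances taken on the torus,
$$|H_\nu(\lambda)1_{|\lambda|>\eta}-H_\nu(\omega)|\le C\eta^{-2\nu_+-d-1}|\omega-\lambda| .$$
By (4), the probability density $|D|^2/G$ has first absolute moment $O(n^{-1/2})$. For small $\epsilon$, the outer part of the integral therefore has the form (9).

The inner part, divided by $mGn^{-2\nu}$, is at most $CT(\omega)$, where $T=n^{2\nu_+-d}W_{\nu_+}^{n\eta}$. By (7), $\langle\sqrt T\rangle\le C\eta^{d/2-\nu_+}(\log n)^C$. For small $\alpha$, Markov's inequality proves the claim with $\mathcal B=\{|\omega|<2\eta\}\cup\{T>n^{-\alpha}\}$.

*Step 2: the fluctuation term.* Put $R=\bar I(\cdot;\theta)/\bar I(\cdot;\gamma)$ and $t=\log(m_0/m)+2(\nu-\nu_0)\log n$. Outside $\mathcal B$,
$$\log R=t-\int_{\nu_0}^{\nu}\partial_u\log H_u\,du+O(n^{-\alpha}),\qquad|\partial_u\log H_u|\le C\log n .\tag{10}$$
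On $\mathcal B$ we have $\log R=t+O(\log n)$, by (3) and the bound $W\le Cn^{2d}$. Now
$$\ell(\gamma)-\ell(\theta)=\langle U(R-1-\log R)\rangle+\langle(U-1)\log R\rangle .\tag{11}$$
Gaussian periodogram ordinates are non-negatively correlated, by Isserlis' theorem; this observation is also used in Proposition 1 of Guillaumin et al. (2022). Our Proposition 1 then gives $\operatorname{var}\langle hU\rangle\le C\Lambda_n\sup|h|^2$ for deterministic real $h$. By Lemma 6 and (10), the second term of (11) is $(1+|t|)O_P(n^{-\beta})$, uniformly in $\gamma$, for some $\beta\in(0,\alpha)$.

*Step 3: separation.* On $E_1=\{|\omega|\ge1\}$ we have $-C\le\partial_u\log H_u\le0$. This derivative tends to infinity as $\omega\to0$, uniformly in $u$. So there is a fixed annulus $E_2$ on which $1\le\partial_u\log H_u\le C$.

Let $x=|t|+|\nu-\nu_0|$. Suppose that the main term of (10) had modulus below $c_1x$ at a point of $E_1$ and at a point of $E_2$. Subtraction would give $|\nu-\nu_0|\le2c_1x$, and then $|t|\le Cc_1x$. This is impossible for small $c_1$. Hence $|\log R|\ge c_1x-Cn^{-\alpha}$ throughout one of the sets $E_i\setminus\mathcal B$.

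Both averages $\langle U1_{E_i\setminus\mathcal B}\rangle$ converge in probability to positive constants, and $e^y-1-y\ge c\min(y^2,|y|)$. So, with probability tending to one,
$$\ell(\gamma)-\ell(\theta)\ge c\min(x^2,x)-(1+x)n^{-\beta/2}>0$$
for all $\gamma$ with $x\ge n^{-\beta/5}$. On this event the minimiser has $x<n^{-\beta/5}$. Since $|\log(m_0/m)|\le(1+2\log n)x$, the result follows. ∎
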